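# A SHORT PROOF OF THE INDEX THEOREM FOR DISCOUNTED BANDITS WITH AVAILABILITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arm of a bandit may be out of service when it is wanted. Dayanik, Powell, and Yamazaki studied two such models, one with intermittent availability and one with breakdowns and costly repairs. They showed that both are indexable, found their Whittle indices, and proved that neither has an optimal index policy. We give one short proof for both models. Indexability and both index formulas follow from a single inequality: the option to play an arm is worth no more when the arm is unavailable than when it is available. The limits of the index follow because a constant probability of availability merely changes the discount factor. Non-existence follows from three arms whose pairwise priorities form a cycle.

*Mathematics Subject Classification.* Primary 93E20; Secondary 90B36, 90C40.

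*Key words and phrases.* Restless bandits, availability constraints, indexability, Whittle index, Gittins index.

## 1. Introduction

In a multi-armed bandit problem, a decision maker weighs what an arm pays now against what playing it may lead to. If one arm is played at a time and rested arms stay frozen, then it is optimal to play an arm of largest Gittins index [5]. If rested arms can move, the bandit is called restless. Whittle [11] proposed an index for restless bandits, which is defined when the arms have a monotonicity property called indexability.

Dayanik, Powell, and Yamazaki [3], extending work of Glazebrook et al. [6], studied two restless bandits in which only the availability of a rested arm can change.

**Problem 1.** *Arms come and go at random, and only those currently available can be played.*

**Problem 2.** *Arms break down at random and stay broken until repaired. An attempt at repair uses up a play, has a cost, and may fail.*

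Their main result has four parts. Here and below, statement numbers and comparisons refer to the manuscript of [3] dated May 20, 2007.

(i) Both problems are indexable, and each Whittle index is an explicit supremum over stopping times (Propositions 4.1, 4.2, 5.1, and 5.2).

(ii) In Problem 1 with no passive rewards and a constant probability $\theta$ of availability, the index tends uniformly to the Gittins index as $\theta\to1$ and to the immediate reward as $\theta\to0$ (Proposition 4.3).

(iii) An optimal index would have to rank arms as the Whittle index does, and no other index policy uniformly dominates the Whittle index policy (Propositions 4.4 and 5.3, and Section 4.5).

(iv) Neither problem has an optimal index policy (Propositions 4.5 and 5.4).

We prove all four parts under the same hypotheses, using only the basic facts of discounted dynamic programming.

In [3], part (i) is proved separately for the two problems. The argument for Problem 1 is already short. The argument for Problem 2 takes four lemmas, which enumerate candidate policies and split according to how the subsidy compares with the repair cost. Mehta et al. [7] follow the same route in a model with hidden states. Here one inequality, Lemma A.1, serves both problems and all subsidies. Part (ii) is proved in [3] by lengthy estimates comparing the laws of stopped processes; we replace these by a one-line contraction estimate. Part (iv) is deduced there from (i), (iii), and two numerical examples. We use one example, which works for every discount factor and needs neither (i) nor (iii).

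Several ingredients are borrowed. Calibration against a constant arm, and the passage from a stopping problem to a ratio, are due to Gittins [5] and Whittle [10] and are also used in [3]. Separating a policy's reward from its discounted number of plays is standard; see Niño-Mora [8]. Banks and Sundaram [2] ruled out an index for bandits with switching costs by extracting contradictory inequalities from small instances. We follow their method, and we take from [3] the idea of using an arm that may soon vanish. Fryer and Harms [4] show, by an interchange argument in a different model, that deterioration under rest makes stopping rules optimal. The general criteria of Akbarzadeh and Mahajan [1] give indexability under additional conditions on the transition matrices or the discount factor.

Section 2 gives the model, and Section 3 recalls the definitions. Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A.

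## 2. Model

Fix a discount factor $0<\gamma<1$. An arm has states $s=(x,y)\in\mathcal S=\mathcal X\times\{0,1\}$, where $\mathcal X$ is countable and $y=1$ means that the arm is available. In each period the arm is played ($a=1$) or rested ($a=0$), and it yields the reward $R^a(s)$. The functions $R^a$ are bounded.

The next value of $x$ is drawn from a transition matrix $(p_{xx'})$ if $a=y=1$; otherwise $x$ does not change. Independently, the next value of $y$ is $1$ with probability $\theta^a(s)$. We write $P^af(s)$ for the expected value of $f$ at the next state, and $S(t)=(X(t),Y(t))$ for the state at time $t$.

Resting is always allowed. Playing is allowed on a set $D\subseteq\mathcal S$ of *playable* states. The two problems correspond to the following conditions.

**Condition 2.1** (Problem 1). *$D=\mathcal X\times\{1\}$.*

**Condition 2.2** (Problem 2). *$D=\mathcal S$, $R^0\equiv0$, and for every $x\in\mathcal X$,*
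$$R^1(x,1)\ge0,\qquad R^1(x,0)=-C(x)<0,\qquad \theta^0(x,0)=0.$$
*Moreover, the expected discounted reward $\psi(x)$ of playing forever from $(x,1)$ satisfies*
$$\psi(x)\ge -C(x)/(1-\gamma).\tag{1}$$

The first is Condition 4.1 of [3], and the second combines Conditions 5.1 and 5.2 of [3]. Inequality (1) is automatic if the repair cost $C$ is constant.

An *instance* consists of $N$ independent arms, their initial states, and a number $M$. Exactly $M$ playable arms are played in each period, and we assume that this is always possible. The aim is to maximize the expected total discounted reward.

## 3. The Whittle index and indexability

In the *$w$-subsidy problem* there is a single arm, and each rest earns an extra $w\in\mathbb R$. Let $V$ be its value function, and put
$$L^1=R^1+\gamma P^1V,\qquad L^0=w+R^0+\gamma P^0V.$$
We use two standard facts [9, Chapter 6]. First, $V$ is bounded and satisfies the Bellman equation
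$$V=\max\{L^1,L^0\}\ \text{ on }D,\qquad V=L^0\ \text{ off }D.\tag{2}$$
Second, a policy is optimal if and only if, almost surely, all its actions attain the right-hand side of (2). Thus resting is optimal exactly on $\Pi(w)=\{s:V(s)=L^0(s)\}$.

**Definition 3.1.** *An arm is indexable if $\Pi(w)$ increases with $w$. Its Whittle index at $s$ is then $\inf\{w:s\in\Pi(w)\}$.*

**Definition 3.2.** *An index $I$ assigns to each arm $A$ and playable state $s$ a number $I_A(s)$ that does not depend on the other arms. Its index policy plays $M$ playable arms of largest index.*

Ties are broken uniformly at random, as in [3, Section 8.2]. The proofs apply equally if ties are broken by arm number, since the arms can be renumbered.

## 4. The Whittle index for Problems 1 and 2

### 4.1. The subsidy problem

Let $\rho(s)$ be the expected discounted reward, without subsidy, of resting forever from $s$. Let $\mathbb E_s$ denote expectation when the arm starts at $s\in D$ and is played whenever possible, so that its action at time $t$ is $a(t)=1_D(S(t))$. Let $\mathfrak S$ be the set of stopping times $\tau\in\{1,2,\dots,\infty\}$ with $S(\tau)\in D$ on $\{\tau<\infty\}$. Terms with the factor $\gamma^\infty$ are zero. Put
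$$F_\tau(s)=\mathbb E_s\Big[\sum_{t<\tau}\gamma^tR^{a(t)}(S(t))+\gamma^\tau\rho(S(\tau))\Big]-\rho(s),\qquad G_\tau(s)=\mathbb E_s\Big[\sum_{t<\tau}\gamma^ta(t)\Big].$$
Then $1\le G_\tau(s)\le1/(1-\gamma)$. Define
$$W(s)=\sup_{\tau\in\mathfrak S}\frac{F_\tau(s)}{G_\tau(s)}\ \text{ for }s\in D,\qquad W(s)=-\infty\ \text{ for }s\notin D.\tag{3}$$

**Proposition 4.1.** *In both problems, for every $s\in D$ and $w\in\mathbb R$,*
$$\operatorname{sgn}\big(L^1(s)-L^0(s)\big)=\operatorname{sgn}\big(W(s)-w\big).$$
*Hence $\Pi(w)=\{s:W(s)\le w\}$, every arm is indexable, and $W$ is its Whittle index.*

In Problem 1 we have $a(t)=Y(t)$. Since $(1-\gamma)\sum_{t<\tau}\gamma^t=1-\gamma^\tau$, formula (3) reads
$$W(x,1)=(1-\gamma)\sup_{\tau\in\mathfrak S}\frac{\mathbb E_{x,1}\big[\sum_{t<\tau}\gamma^tR^{Y(t)}(S(t))+\gamma^\tau\rho(S(\tau))\big]-\rho(x,1)}{1-\mathbb E_{x,1}\big[(1-\gamma)\sum_{t<\tau}\gamma^t1_{\{Y(t)=0\}}+\gamma^\tau\big]}.$$
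In Problem 2 we have $a(t)=1$ and $\rho=0$, so it reads
$$W(s)=(1-\gamma)\sup_{\tau\ge1}\frac{\mathbb E_s\big[\sum_{t<\tau}\gamma^tR^1(S(t))\big]}{1-\mathbb E_s[\gamma^\tau]}.$$
These are formulas (8) and (16) of [3].

### 4.2. The convergence to the Gittins index or to the immediate reward

Consider Problem 1 with $R^0\equiv0$ and $\theta^0\equiv\theta^1\equiv\theta\in[0,1]$. Write $W_\theta(x)$ for $W(x,1)$, and put
$$r(x)=R^1(x,1),\qquad \bar R=\sup_x|r(x)|,\qquad \beta_\theta=\frac{\gamma\theta}{1-\gamma+\gamma\theta}\in[0,\gamma].$$
For $\theta=1$, formula (3) is the definition of the Gittins index.

**Proposition 4.2.** *$W_\theta$ is the Gittins index for the transition matrix $p$, the reward $r$, and the discount factor $\beta_\theta$; in particular, $W_0=r$. Moreover,*
$$\sup_x|W_\theta(x)-W_\eta(x)|\le\frac{2\bar R}{(1-\gamma)^2}\,|\beta_\theta-\beta_\eta|,\qquad\theta,\eta\in[0,1].$$
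*Hence $W_\theta$ converges uniformly to the Gittins index $W_1$ as $\theta\to1$, and to $r$ as $\theta\to0$.*

**Remark 4.1.** In [3] these limits are stated for a rewritten index, formula (11), whose derivation treats $Y(t)$ as independent of $\{t<\tau\}$. The event that is independent of $Y(t)$ is $\{t\le\tau\}$. With $e=\mathbb E_{x,1}[\gamma^\tau]$, this gives
$$G_\tau=1-e+\theta\,\mathbb E_{x,1}\Big[\sum_{t=1}^{\tau}\gamma^t\Big]=\frac{(1-\gamma+\gamma\theta)(1-e)}{1-\gamma},$$
whereas (11) uses $G_\tau+(1-\theta)e$ in place of $G_\tau$. The limits are unaffected. Indeed, $|F_\tau|\le\bar RG_\tau$, and $e\le\beta_\theta$ because $\tau$ cannot precede the next available period. So (11) differs from $W_\theta$ by at most $\bar R(1-\theta)\beta_\theta$, which tends to zero at both endpoints.

### 4.3. The non-existence of an optimal index policy

Let $K_c$ be an arm that is always playable, pays $c$ when played, and pays nothing when rested. We take it to be always available, except when $c<0$ in Problem 2. In that case it is a broken arm with repair cost $-c$ whose repairs always fail. A *calibration instance* has $M=1$ and two arms, one of which is some $K_c$.

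**Proposition 4.3.** *In both problems, the Whittle index policy is optimal in every calibration instance. If the policy of an index $I$ is also optimal in all these instances, then for all arms $A,B$ and playable states $s,s'$,*
$$W_A(s)<W_B(s')\quad\Longrightarrow\quad I_A(s)<I_B(s').$$
*In particular, an index policy that does at least as well as the Whittle index policy in every instance is itself the Whittle index policy, up to the resolution of ties.*

**Proposition 4.4.** *For every $\gamma\in(0,1)$ and in each problem, no index policy is optimal in all instances. This remains true if one admits only instances with $N=2$, $M=1$, no passive rewards, and, for each arm, a constant probability of being available (Problem 1) or of not breaking down (Problem 2).*

## 5. Conclusion

In both problems, resting an arm cannot raise the value of the option to play it. Since waiting is discounted, a voluntary rest is optimal only when that option is worthless, and this yields the index. No index is optimal in general, because an arm that may vanish can deserve priority over a better arm that can wait.

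## Appendix A. Proofs

### A.1. Proof of Proposition 4.1

Fix $w$. Resting forever earns $h=\rho+w/(1-\gamma)$. We measure values from this baseline:
$$U=V-h\ge0,\qquad Q=L^1-h.$$
Thus $U$ is the value of the option to play. Since $h=w+R^0+\gamma P^0h$, we have $L^0-h=\gamma P^0U$, and (2) becomes
$$U=\max\{Q,\gamma P^0U\}\ \text{ on }D,\qquad U=\gamma P^0U\ \text{ off }D.\tag{4}$$
If $R^0\equiv0$, then $h=w/(1-\gamma)$, and so
$$Q=R^1-w+\gamma P^1U.\tag{5}$$

**Lemma A.1.** *In both problems, $U(x,0)\le U(x,1)$ for every $x\in\mathcal X$.*

*Proof.* Put $u_y=U(x,y)$ and $m=\max\{u_0,u_1\}$. No action at $(x,0)$ changes $x$, so $P^aU(x,0)\le m$. In Problem 2, the policy of playing forever and (1) give
$$(1-\gamma)u_1\ge(1-\gamma)\psi(x)-w\ge-C(x)-w,$$
so $Q(x,0)\le(1-\gamma)u_1+\gamma m$ by (5). Since $u_1\ge0$, equation (4) now gives, in both problems,
$$u_0\le(1-\gamma)u_1+\gamma m.$$
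This is impossible if $u_0>u_1$. $\square$

It follows that $0\le P^0U\le U$ on $D$. At $(x,1)$ this comes from the lemma, and at $(x,0)$ in Problem 2 a rested arm does not move. By (4), there are therefore two possibilities at $s\in D$.

- If $U(s)>0$, then $\gamma P^0U(s)<U(s)$. So $Q(s)=U(s)>0$ and $L^1(s)>L^0(s)$.
- If $U(s)=0$, then $P^0U(s)=0$. So $L^1(s)-L^0(s)=Q(s)\le0$.

Thus
$$U=Q^+\quad\text{and}\quad\operatorname{sgn}(L^1-L^0)=\operatorname{sgn}Q\qquad\text{on }D.\tag{6}$$

It remains to find the sign of $Q(s)$ for $s\in D$. Given $\tau\in\mathfrak S$, play whenever possible before $\tau$, and rest from $\tau$ on. Each play forgoes one subsidy, so this policy earns $h(s)+F_\tau(s)-wG_\tau(s)$. It begins with a play, so it earns at most $L^1(s)$. It earns exactly $L^1(s)$ when
$$\tau=\inf\{t\ge1:S(t)\in D,\ U(S(t))=0\},$$
because it then acts optimally from time $1$ on. Indeed, at times $1\le t<\tau$ it rests only when forced to and plays only where $U>0$, and at time $\tau$ resting forever is optimal because $V=h$ there. Hence
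$$Q(s)=\max_{\tau\in\mathfrak S}\ G_\tau(s)\Big(\frac{F_\tau(s)}{G_\tau(s)}-w\Big).\tag{7}$$
Since $1\le G_\tau(s)\le1/(1-\gamma)$, the right-hand side has the sign of $W(s)-w$. Together with (6), this proves the proposition. $\square$

### A.2. Proof of Proposition 4.2

Fix $w$, and write $u_\theta(x)=U(x,1)$. At $(x,0)$, equation (4) reads
$$U(x,0)=\gamma\big[\theta u_\theta(x)+(1-\theta)U(x,0)\big],$$
so both sides equal $\beta_\theta u_\theta(x)$. Substituting this in (5) and using (6), we get
$$u_\theta=\big(r-w+\beta_\theta\,pu_\theta\big)^+,\tag{8}$$
where $pu(x)=\sum_{x'}p_{xx'}u(x')$. By (6) and Proposition 4.1, $W_\theta(x)$ is the least $w$ for which $u_\theta(x)=0$. For $\theta=0$ this is $r(x)$. For $\theta>0$, an always available arm with discount factor $\beta_\theta$ leads to the same equation (8), whose bounded solution is unique by contraction. This proves the first assertion.

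Now fix $x$ and take $w=W_\eta(x)$. Then $u_\eta(x)=0$, and $|w|\le\bar R$ by (3). In the supremum norm, (8) gives $\|u_\eta\|\le2\bar R/(1-\gamma)$ and
$$\|u_\theta-u_\eta\|\le\gamma\|u_\theta-u_\eta\|+|\beta_\theta-\beta_\eta|\,\|u_\eta\|.$$
Since $G_\tau\ge1$, equation (7) implies $W-w\le Q^+=U$ on $D$. Therefore
$$W_\theta(x)-W_\eta(x)\le u_\theta(x)\le\|u_\theta-u_\eta\|\le\frac{2\bar R}{(1-\gamma)^2}\,|\beta_\theta-\beta_\eta|.$$
Exchanging $\theta$ and $\eta$ completes the proof. $\square$

### A.3. Proof of Proposition 4.3

The instance formed by $A$ and $K_c$ is the $c$-subsidy problem for $A$, and $K_c$ has Whittle index $c$ by (3). By Proposition 4.1, the optimal actions in this instance are exactly the plays of an arm of largest Whittle index. This proves the first assertion.

If $W_A(s)<W_B(s')$, choose $c$ strictly between them. The only optimal first play is $K_c$ when it is paired with $A$ in state $s$, and $B$ when $K_c$ is paired with $B$ in state $s'$. Hence $I_A(s)<I_{K_c}<I_B(s')$.

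Finally, an index policy that always does at least as well as the Whittle index policy is optimal in every calibration instance. By the implication just proved, it always plays $M$ arms of largest Whittle index. $\square$

### A.4. Proof of Proposition 4.4

Fix any $\theta\in[0,1)$, and put $\delta=\theta\gamma+(1-\theta)\gamma^2<\gamma$. The inequality
$$1+\gamma b>b+\delta\tag{9}$$
holds at $b=1$, so we can choose $b>c>1$ for which it still holds. Consider three arms, all available at time $0$ and all without passive rewards.

- Arm $A$ pays $1$ on its first play and $0$ afterwards. In each later period it is available (Problem 1), or avoids breaking down (Problem 2), with probability $\theta$.
- Arm $B$ is always available. It pays $b$ on its first play and $0$ afterwards.
- Arm $K=K_c$ is always available and pays $c$ on every play.

In Problem 2, give the arms any constant positive repair cost and any repair probability; then (1) holds. Suppose that an index policy is optimal for each pair of these arms with $M=1$. Let $I_A,I_B,I_K$ be the indices of the initial states.

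*$A$ against $B$.* Playing $A$ once and then $B$ earns $1+\gamma b$. Starting with $B$ earns at most $b+\delta$, since with probability $1-\theta$ the reward of $A$ cannot be collected before time $2$. By (9), $I_A>I_B$.

*$B$ against $K$.* Playing $B$ once and then $K$ earns $c/(1-\gamma)+(b-c)$. Starting with $K$ earns at most $c/(1-\gamma)+\gamma(b-c)$. So $I_B>I_K$.

*$K$ against $A$.* Playing $K$ forever earns the largest possible reward $c$ in every period, whereas starting with $A$ earns $1<c$ in the first. So $I_K>I_A$.

Thus $I_A>I_B>I_K>I_A$, a contradiction. $\square$
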